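# How Much Can Sparser Rewards Help? Sharp Thresholds for MDPs with Symmetric Expanding Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang showed that sparse rewards and spectral expansion can limit the error of evaluating a policy in a learned model. Those bounds concern one symmetric Markov chain and its learned copy. We determine how far they extend to planning with $k\ge2$ actions, when each true and each learned action is a symmetric matrix with nontrivial eigenvalues in $[-\omega,\omega]$. Our results are for fixed $k$ and $\omega$, stationary policies, initial distributions at most twice uniform, and horizons that are long relative to the sparsity.

There is a sharp threshold $\omega_k$, equal to $4/(k+3)$ for $k\le5$ and to $1/\sqrt{k-1}$ for $k\ge5$. From $\omega_k$ upward, no planner beats the simulation lemma in the worst case by more than a constant factor. Below $\omega_k$, the minimax planning loss is $\alpha\sigma^{\theta_*}/(1-\gamma)$, up to powers of $\log(1/\sigma)$. Here $\alpha$ is the model error, $\gamma$ is the discount factor, $\sigma$ is the small fraction of rewarded states, and $\theta_*\in(1/2,1)$ is an exponent that we identify exactly. The worst evaluation error over all policies changes order at a strictly smaller threshold, $1/\sqrt k$.

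## 1 Introduction

**Learned Models** A model-based offline agent plans in an estimate of the dynamics. The usual analysis bounds the *discrepancy*, the largest error the model makes on the value of any policy. If each transition has total variation error at most $\alpha$ and $H=1/(1-\gamma)$, the simulation lemma bounds the discrepancy by $O(\min(\alpha H^2,H))$. This is uninformative once $\alpha\ge1/H$.

**Sparsity and Expansion** Wang [Wan20] obtained better bounds for sparse rewards by assuming that the true and learned state-action transition matrices are symmetric expanders, and asked how these bounds could be strengthened.

One obstacle is that the assumption leaves nothing to plan. A symmetric state-action matrix preserves the uniform distribution, which forces the policy to be uniformly random. Asking instead that every policy induce a symmetric chain on states does not help. Changing the action at one state must then preserve all column sums, so all actions have the same transitions.

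We therefore place the assumption on each action separately. With one action, this is the setting of [Wan20]. With several, a policy takes each row from a different expander, and the resulting chain need not expand at all. Define

$$\omega_k=\begin{cases}4/(k+3),&2\le k\le5,\\ 1/\sqrt{k-1},&k\ge5.\end{cases}$$

Note that $\omega_k>1/\sqrt k$. Suppose that a sufficiently small fraction $\sigma$ of the states carries rewards in $[-1,1]$, that policies are stationary, and that the initial distribution is at most twice uniform. We prove that the worst-case rates are as follows.

| Expansion | Minimax planning loss | Discrepancy |
|---|---|---|
| $0<\omega<1/\sqrt k$ | $\alpha H\sigma^{\theta_*}$ | $\alpha H\sigma^{\theta_*}$ |
| $1/\sqrt k<\omega<\omega_k$ | $\alpha H\sigma^{\theta_*}$ | $\min(\alpha H^2,H)\,\sigma^{\theta_*}$ |
| $\omega_k\le\omega<1$ | $\min(\alpha H^2,H)$ | $\min(\alpha H^2,H)$ |

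The first two rows hold for $H\ge\log(1/\sigma)$, up to powers of $\log(1/\sigma)$. The third holds for $H\ge k/\sigma$, up to constants. All constants depend only on $k$ and $\omega$.

Our contributions are:

- Three constructions that give all the lower bounds in the table. The bounds on planning loss apply to every planner, including those that use pessimism or reward shaping.
- A sharp inequality for matrices assembled from the rows of $k$ symmetric matrices. It identifies $\omega_k$ and $\theta_*$, and gives matching upper bounds independent of the number of states.
- A range of $\omega$ in which ordinary planning is nearly minimax optimal, while any analysis through the discrepancy loses a factor $\min(H,1/\alpha)$, up to logarithms. For two actions, this range is $1/\sqrt2<\omega<4/5$.

## 2 Preliminaries

Fix $k\ge2$ and $0<\omega<1$, and put $\kappa=k-1$. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $k,\omega$. So does the meaning of "sufficiently small" and "sufficiently large". Throughout, $H=1/(1-\gamma)\ge2$ and $0<\alpha\le1$.

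There are $n$ states. We write $\langle f\rangle$ for the uniform average of $f$, and set

$$\langle f,g\rangle=\langle fg\rangle,\qquad \|f\|_p=\langle|f|^p\rangle^{1/p},\qquad f^\perp=f-\langle f\rangle.$$

Unnormalized vector norms are written $|\cdot|_p$, and $\|M\|$ is the spectral norm of a matrix.

An *$\omega$-expander* is a symmetric stochastic matrix $P$ with $\|Pf^\perp\|_2\le\omega\|f^\perp\|_2$ for all $f$. An *instance* consists of:

- true transitions $P_1,\dots,P_k$ and learned transitions $\hat P_1,\dots,\hat P_k$, all $\omega$-expanders, with corresponding rows within total variation distance $\alpha$;
- a known reward $r(s,a)$, for which we write $R(s)=\max_a|r(s,a)|$;
- an initial distribution with density $x$ relative to uniform, so that $\langle x\rangle=1$.

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi(s,\cdot)=\sum_a\pi(a|s)P_a(s,\cdot)$ and expected reward $r_\pi$. Its value function, occupancy and overall value are

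$$V^\pi=r_\pi+\gamma P_\pi V^\pi,\qquad \mu^\pi=x+\gamma P_\pi^\top\mu^\pi,\qquad \eta[\pi]=\langle x,V^\pi\rangle=\langle\mu^\pi,r_\pi\rangle.$$

Hats denote the same objects in the learned model. An *optimal* policy is one that is optimal from every state. The *discrepancy* is $\max_\pi|\eta[\pi]-\hat\eta[\pi]|$, and the *loss* of $\pi$ is $\max_{\pi'}\eta[\pi']-\eta[\pi]$.

An instance is *$\sigma$-sparse* if $|r|\le1$, $x\le2$, and $R$ is nonzero on at most $\sigma n$ states. Over all $\sigma$-sparse instances, of any size, define

$$\mathsf D=\sup\,(\text{discrepancy}),\qquad \mathsf L=\sup_{\hat P,r,x}\ \inf_\pi\ \sup_P\ (\text{loss of }\pi).$$

If $\pi^*$ and $\hat\pi$ are optimal in the true and learned models respectively, then

$$\eta[\pi^*]-\eta[\hat\pi]\le(\eta[\pi^*]-\hat\eta[\pi^*])+(\hat\eta[\hat\pi]-\eta[\hat\pi]).\tag{1}$$

In particular, $\mathsf L\le2\mathsf D$.

## 3 Prior Work

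We first record the two bounds closest to ours.

**Theorem 3.1** (Simulation lemma, [KS02]; see [Wan20, Section 4])**.** *If $|r|\le1$, the discrepancy is at most $2\min(\alpha H^2,H)$. No symmetry or expansion is needed.*

Lobel and Parr [LP24] found the exact worst case for unrestricted MDPs. Their extremal chain has two absorbing states, so it is not an expander.

**Theorem 3.2** ([Wan20, Theorems 5.1 and 5.2])**.** *With one action and initial probability vector $\nu=x/n$, the discrepancy is at most*

$$2|r^\perp|_2\min\left\{\frac{\gamma\omega|\nu^\perp|_2}{1-\gamma\omega},\ \frac{\sqrt{\alpha|\nu^\perp|_2}}{(1-\gamma\sqrt\omega)^{3/2}}\right\}.$$

A familiar way to save a factor of $H$ is to assume that the optimal value function has bounded span, as in [BT09]. We also exploit the regularity of optimal value functions. We derive it from expansion, and we measure it in $L_p$ so that the bound decays with $\sigma$.

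Controlled random walks have been studied in other models. Azar et al. [ABK+96] and Haslegrave, Sauerwald and Sylvester [HSS22] show that a controller who occasionally chooses the next vertex can raise a stationary probability to a power less than one. Peres, Popov and Sousi [PPS12] ask when switching among several step distributions in $\mathbb R^d$ can make a walk recurrent. We know of no earlier determination of $\omega_k$ or $\theta_*$.

Several of our tools are classical. Truncating a solution and testing it against a power of itself is the method of Stampacchia and Moser for elliptic equations. The double covers in Section 6 are weighted versions of the 2-lifts of [BL06]. Hiding which of two transition rates is larger is a standard lower-bound device [JOA10]. The exponent $\theta_*$ arises as the Cramér–Lundberg exponent of a multiplicative random walk.

## 4 A spectral formulation of the exponent

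Call a triple $(u,d,q)$ of nonnegative numbers *admissible* if

$$u+d+q=1,\qquad 2\sqrt{ud}+q/\omega\le\omega.\tag{2}$$

For $1/2\le\theta<1$, define

$$\phi(\theta)=u^{1-\theta}d^\theta+u^\theta d^{1-\theta}+\kappa^\theta q^{1-\theta},\qquad F(\theta)=\max_{(u,d,q)\text{ admissible}}\phi(\theta).$$

**Lemma 4.1.** *We have $F(1/2)=\omega/\omega_k$. If $\omega<\omega_k$, then $F(\theta)=1$ has a unique solution $\theta_*\in(1/2,1)$. Moreover, $1-F(\theta)\gtrsim\theta_*-\theta$ on $[1/2,\theta_*]$, and every maximizing triple at $\theta_*$ has positive entries.*

*Proof.* Write $q=\omega^2z^2$ with $0\le z\le1$. The largest admissible value of $2\sqrt{ud}$ is $\omega(1-z^2)$, which is attainable because it is at most $1-q$. Thus

$$F(1/2)=\omega\max_{0\le z\le1}(1-z^2+\sqrt\kappa\,z)=\omega/\omega_k,$$

with the maximum at $z=\min(1,\sqrt\kappa/2)$.

The function $F$ is continuous and convex. An admissible triple with positive entries has $\phi(\theta)\to u+d+\kappa>1$ as $\theta\to1$. This gives the unique root, and convexity gives the bound on $1-F$.

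Now take a maximizing triple at $\theta_*$. If $q=0$, weighted AM–GM gives $\phi(\theta_*)<1$ unless $u=d=1/2$, which is inadmissible. So $q>0$. If $ud=0$, consider

$$(1-q+2\omega t-t^2,\ t^2,\ q-2\omega t),$$

which is admissible for small $t>0$. The first two terms of $\phi(\theta_*)$ gain order $t^{2-2\theta_*}$, while the last loses $O(t)$. Since $\theta_*>1/2$, this contradicts maximality. □

The next theorem shows that these three numbers summarize everything a policy can do with $k$ symmetric matrices.

**Theorem 4.2.** *Let $M_1,\dots,M_k$ be symmetric nonnegative matrices with row sums at most one and largest eigenvalues at most $\omega$. For every policy $\pi$, every $\rho\ge0$ and every $\theta\in[1/2,1)$,*

$$\langle\rho^{1-\theta},M_\pi\rho^\theta\rangle\le F(\theta)\langle\rho\rangle.$$

*Proof.* The left side is affine in each $\pi(\cdot|s)$, so we may take $\pi$ deterministic. Let $S_a$ be the set where it plays $a$, and normalize $\sum_s\rho_s=1$. For an expression $f(s,t)$, write

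$$\mathrm{In}[f]=\sum_a\sum_{s,t\in S_a}M_a(s,t)f(s,t),\qquad \mathrm{Out}[f]=\sum_a\sum_{s\in S_a,\,t\notin S_a}M_a(s,t)f(s,t).$$

Set $A=\mathrm{In}[\sqrt{\rho_s\rho_t}]$, $B=\mathrm{Out}[\sqrt{\rho_s\rho_t}]$ and $q=B^2/\kappa$.

We first produce an admissible triple. The column sums give $\mathrm{Out}[\rho_t]\le\sum_a\sum_{t\notin S_a}\rho_t=\kappa$. By Cauchy–Schwarz, $\mathrm{Out}[\rho_s]\ge q$. Symmetry and the row sums then give

$$A\le\mathrm{In}[(\rho_s+\rho_t)/2]=\mathrm{In}[\rho_s]\le1-q.\tag{3}$$

Hence there are $u,d\ge0$ with $u+d=1-q$ and $2\sqrt{ud}=A$.

Apply the eigenvalue bound for $M_a$ to the vector equal to $\sqrt\rho$ on $S_a$ and to $z\sqrt\rho$ elsewhere, where $z\ge0$. Summing over $a$ and dropping nonnegative terms gives

$$A+2zB\le\omega(1+\kappa z^2).$$

At $z=B/(\kappa\omega)$, this reads $A+q/\omega\le\omega$. So $(u,d,q)$ is admissible.

Hölder's inequality now bounds the outgoing part:

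$$\mathrm{Out}[\rho_s^{1-\theta}\rho_t^\theta]\le B^{2-2\theta}\,\mathrm{Out}[\rho_t]^{2\theta-1}\le\kappa^\theta q^{1-\theta}.\tag{4}$$

The inner part vanishes if $A=0$. Otherwise, put $\tau=2\theta-1$ and define $\psi$ on $[1,\infty)$ by $\psi(\cosh y)=\cosh(\tau y)$. Its derivative $\tau\sinh(\tau y)/\sinh y$ is nonnegative. It is also nonincreasing for $y>0$, since $y\coth y$ increases. Thus $\psi$ is nondecreasing and concave. Omit the terms with $\rho_s\rho_t=0$, which contribute nothing. Symmetry, Jensen's inequality and (3) give

$$\begin{aligned}
\mathrm{In}[\rho_s^{1-\theta}\rho_t^\theta]
&=\mathrm{In}\left[\sqrt{\rho_s\rho_t}\ \psi\!\left(\frac{\rho_s+\rho_t}{2\sqrt{\rho_s\rho_t}}\right)\right]\\
&\le A\,\psi\!\left(\frac{1-q}{A}\right)=u^{1-\theta}d^\theta+u^\theta d^{1-\theta}.
\end{aligned}$$

Together with (4), the total is at most $\phi(\theta)\le F(\theta)$. □

## 5 Analysis with Truncation

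### 5.1 Motivation

Vector decomposition in [Wan20] removes the constant component of a vector once and for all. A policy mixes the two components again at every step, so we need a substitute. On a small set of states the constant component is negligible, and Theorem 4.2 applies. We therefore cut each occupancy and value function at a quantile, and bound the part that sticks out.

### 5.2 Analysis

**Theorem 5.1.** *Suppose $\omega<\omega_k$ and $1/2\le\theta<\theta_*$. Put $p=1/\theta$, $p'=1/(1-\theta)$, $\varepsilon=1-F(\theta)$ and $X=H+\|x\|_{p'}$. In every instance:*

1. *An optimal policy of the learned model has loss $\lesssim\varepsilon^{-6}\alpha X\|R\|_p$.*
2. *The discrepancy is $\lesssim\varepsilon^{-6}\min(\alpha H,1)X\|R\|_p$.*
3. *If $\omega<1/\sqrt k$, the discrepancy is $\lesssim\varepsilon^{-7}\alpha X\|R\|_p$.*

*Proof.* Let $\delta=\omega\varepsilon/2<1/2$. We use three lemmas, each valid in both models.

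**Lemma 5.2.** *Let $f,h\ge0$, with $f$ supported on at most $\delta n$ states. If $f\le h+P_\pi f$, then $\|f\|_p\le2\|h\|_p/\varepsilon$. If $f\le h+P_\pi^\top f$, then $\|f\|_{p'}\le2\|h\|_{p'}/\varepsilon$.*

*Proof.* Let $S$ be the support of $f$. Every $v$ supported on $S$ satisfies

$$\langle v,P_av\rangle\le\langle v\rangle^2+\omega\|v\|_2^2\le(\delta+\omega)\|v\|_2^2.$$

So Theorem 4.2 applies to the restrictions of $P_a/(1+\varepsilon/2)$ to $S$. For $\rho\ge0$ supported on $S$, it gives

$$\langle\rho^{1-\theta},P_\pi\rho^\theta\rangle\le(1-\varepsilon/2)\langle\rho\rangle.$$

In the first case, pair the hypothesis with $f^{p-1}$ and take $\rho=f^p$. This yields $\|f\|_p^p\le\|h\|_p\|f\|_p^{p-1}+(1-\varepsilon/2)\|f\|_p^p$. In the second case, pair with $f^{p'-1}$ and take $\rho=f^{p'}$. □

**Lemma 5.3.** *Every policy has $\|\mu^\pi\|_{p'}\lesssim\varepsilon^{-2}X$.*

*Proof.* Since $\langle\mu^\pi\rangle=H$, the function $f=(\mu^\pi-H/\delta)_+$ is supported on at most $\delta n$ states. The column sums of $P_\pi$ are at most $k$, so $f\le x+kH/\delta+P_\pi^\top f$. Apply Lemma 5.2. □

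**Lemma 5.4.** *Every policy has $\|V^\pi\|_p\lesssim\varepsilon^{-4}H\|R\|_p$. Furthermore,*

$$\min_{v\in\mathbb R}\|V^\pi-v\|_p\lesssim\begin{cases}\varepsilon^{-4}\|R\|_p&\text{if }\pi\text{ is optimal},\\ \varepsilon^{-5}\|R\|_p&\text{if }\omega<1/\sqrt k.\end{cases}$$

*Proof.* Write $V=V^\pi$ and $K=\varepsilon^{-4}\|R\|_p$. Choose $v_+$ so that $V>v_+$ on at most $\delta n$ states and $V\ge v_+$ on at least $\delta n$ states. Choose the lower quantile $v_-\le v_+$ in the same way.

Lemma 5.3 with a uniform start gives $\|V\|_1\lesssim\varepsilon^{-2}H\|R\|_p$. Also, $|v_\pm|\le\|V\|_1/\delta$. Hence $h=R+\max|v_\pm|/H$ has $\|h\|_p\lesssim\varepsilon K$. For any constant $v$,

$$V-v=r_\pi-v/H+\gamma P_\pi(V-v).$$

Thus $(V-v_+)_+$ and $(v_--V)_+$ both satisfy $f\le h+P_\pi f$. Let $\bar V$ be $V$ clipped to $[v_-,v_+]$. Lemma 5.2 gives

$$\|V-\bar V\|_p\lesssim K.\tag{5}$$

With the bound on $|v_\pm|$, this proves the first claim.

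Suppose that $\pi$ is optimal. Then $V\ge r(\cdot,1)+\gamma P_1V$, so $f=(v_+-V)_+$ satisfies $f\le h+P_1f$. Since $\rho=f^p$ vanishes on at least $\delta n$ states,

$$\langle\sqrt\rho,P_1\sqrt\rho\rangle\le\omega\langle\rho\rangle+(1-\omega)\langle\sqrt\rho\rangle^2\le(1-(1-\omega)\delta)\langle\rho\rangle.$$

Hölder's inequality, used as in (4), gives

$$\langle f^{p-1},P_1f\rangle\le(1-(1-\omega)\delta)^{2-2\theta}\|f\|_p^p\le(1-c\delta)\|f\|_p^p,$$

where the last step uses $\theta<\theta_*<1$. Pairing $f\le h+P_1f$ with $f^{p-1}$ now gives $\|f\|_p\lesssim\|h\|_p/\delta\lesssim K$. Together with (5), this shows $\|V-v_+\|_p\lesssim K$.

Suppose instead that $\omega<1/\sqrt k$. For every $f$,

$$\|(P_\pi f)^\perp\|_2^2\le\|P_\pi f^\perp\|_2^2\le\sum_a\|P_af^\perp\|_2^2\le k\omega^2\|f^\perp\|_2^2.$$

Put $w=v_+-v_-$ and

$$e=(I-\gamma P_\pi)\bar V=r_\pi-(I-\gamma P_\pi)(V-\bar V).$$

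By (5) and the bound on column sums, $\|e\|_1\lesssim K$. The values of $e$ lie in an interval of length $2w$, and $\bar V$ takes each of the values $v_\pm$ on at least $\delta n$ states. Therefore

$$(1-\omega\sqrt k)^2\,\frac{\delta w^2}{2}\le(1-\omega\sqrt k)^2\|\bar V^\perp\|_2^2\le\|e^\perp\|_2^2=\langle e,e^\perp\rangle\le2w\|e\|_1.$$

So $w\lesssim K/\delta$, and (5) finishes the proof. □

We return to the theorem. Subtracting the Bellman equations gives, for every constant $v$,

$$\eta[\pi]-\hat\eta[\pi]=\gamma\langle\hat\mu^\pi,(P_\pi-\hat P_\pi)(V^\pi-v)\rangle.$$

Each $P_a-\hat P_a$ has absolute row and column sums at most $2\alpha$, so its norm on $L_p$ is at most $2\alpha$. Hence

$$|\eta[\pi]-\hat\eta[\pi]|\le2k\alpha\,\|\hat\mu^\pi\|_{p'}\min_v\|V^\pi-v\|_p.\tag{6}$$

The same holds with the two models exchanged.

For part 1, apply (6) to the first term of (1) and its exchanged form to the second. Only optimal value functions appear, so Lemmas 5.3 and 5.4 give the bound. Parts 2 and 3 follow from (6) and the same lemmas. In part 2 we also use $|\eta[\pi]|\le\|\mu^\pi\|_{p'}\|R\|_p$ in both models. □

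At $\theta=1/2$, part 1 bounds the loss by $C\alpha|R|_2(|\nu|_2+H/\sqrt n)$ for any initial probability vector $\nu$. This is an analogue of Theorem 3.2 for planning, and it is linear in $\alpha$. Larger $\theta$ gives a better dependence on sparsity.

**Corollary 5.4.1.** *Let $\omega<\omega_k$ and let $\sigma$ be sufficiently small. Then*

$$\mathsf L\lesssim\alpha H\sigma^{\theta_*}\log^6(1/\sigma),\qquad \mathsf D\lesssim\min(\alpha H^2,H)\,\sigma^{\theta_*}\log^6(1/\sigma).$$

*If $\omega<1/\sqrt k$, then also $\mathsf D\lesssim\alpha H\sigma^{\theta_*}\log^7(1/\sigma)$.*

*Proof.* Take $\theta=\theta_*-1/\log(1/\sigma)$. Then $\varepsilon\gtrsim1/\log(1/\sigma)$ by Lemma 4.1, while $X\le2H$ and $\|R\|_p\le\sigma^\theta\lesssim\sigma^{\theta_*}$. □

## 6 Lower Bounds: Three Hard MDPs

### 6.1 What remains

Theorem 5.1 has three restrictions: $\omega<\omega_k$, $\theta<\theta_*$, and, in part 3, $\omega<1/\sqrt k$. We show that none of these three limits can be raised. We use two ways of building expanders.

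**Completion** Let $M$ be symmetric and nonnegative, with row sums at most one and $\|M\|\le\omega$. Its *deficit* $b=\mathbf1-M\mathbf1$ is nonzero. Its *completion* is the symmetric stochastic matrix

$$P=M+bb^\top/|b|_1.$$

We have $P\succeq M\succeq-\omega I$. The quadratic forms of $P$ and $M$ agree on the hyperplane orthogonal to $b$, so at most one eigenvalue of $P$ exceeds $\omega$. Thus $P$ is an $\omega$-expander.

**Double covers** Let $P$ be an $\omega$-expander. Let $O$ be symmetric, with $|O(s,t)|\le P(s,t)$ and $\|O\|\le\omega$. The *cover of $P$ by $O$* has states $(s,y)$ with $y=\pm1$, and moves from $(s,y)$ to $(t,y')$ with probability

$$\tfrac12\big(P(s,t)+yy'O(s,t)\big).$$

It acts as $P$ on functions even in $y$ and as $O$ on functions odd in $y$, so it is an $\omega$-expander. Its first coordinate moves according to $P$.

### 6.2 The trap

**Theorem 6.1.** *If $\omega\ge\omega_k$, $\sigma$ is sufficiently small and $H\ge k/\sigma$, then*

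$$\mathsf L\asymp\mathsf D\asymp\min(\alpha H^2,H).$$

*Proof.* By Theorem 3.1 and $\mathsf L\le2\mathsf D$, it suffices to bound $\mathsf L$ from below.

Put $\ell=2/(k+3)$ for $k\le5$ and $\ell=1/\kappa$ for $k\ge5$. Define a $k\times k$ matrix $K_a$ by

$$K_a(a,a)=1-\kappa\ell,\qquad K_a(a,a')=K_a(a',a)=\ell\quad(a'\ne a),$$

with all other entries zero. Its nonzero eigenvalues solve $z^2=(1-\kappa\ell)z+\kappa\ell^2$, so $\|K_a\|=\omega_k$. Row $a$ sums to one. An agent that plays action $a$ in state $a$, which we call that state's *own action*, never leaves these $k$ states.

Take two copies $G_+,G_-$ of these states, and $m=\lceil H\rceil$ further *bulk* states. Let action $a$ be the completion of

$$M_a=K_a\otimes\begin{pmatrix}1-\beta&\beta\\ \beta&1-\beta\end{pmatrix},$$

padded with zeros on the bulk. The deficits do not depend on $\beta$. From the bulk, every action enters each of $G_\pm$ with probability

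$$\lambda=\frac{\kappa(1-\ell)}{m+2\kappa(1-\ell)}\asymp\frac1H.$$

Put $\Delta=\min(\alpha,\lambda)$ and $\beta=\lambda+\xi\Delta\in[0,1]$. The learned model has $\xi=0$, and the true model has $\xi=\pm1$. The start is uniform and the reward is the indicator of $G_+$. Both instances are $\sigma$-sparse. In $G_-$, the agent must decide whether to wait or to leave, and the right answer depends on $\xi$.

Let $\tau$ be the hitting time of $G_+$, and let $h(s,a)$ be the sum of row $s$ of $M_a$. From $s\notin G_+$, action $a$ enters $G_+$ with probability $\lambda+\xi\Delta h(s,a)$. Let $Y$ equal $1$ on $G_+$ and $y_0=\gamma\lambda/(1-\gamma+\gamma\lambda)$ elsewhere. Outside $G_+$, we have $\gamma P_aY-Y=\xi\gamma\Delta(1-y_0)h(\cdot,a)$. Telescoping gives

$$\mathbb E_\xi^\pi\gamma^\tau=\langle Y\rangle+\xi\gamma\Delta(1-y_0)J_\xi[\pi],\qquad J_\xi[\pi]=\mathbb E_\xi^\pi\sum_{t<\tau}\gamma^th(s_t,a_t).$$

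By symmetry, the optimal value is a constant $V_\xi$ on $G_+$. Playing own actions shows that $V_\xi\ge1/(1-\gamma(1-\beta))\gtrsim H$. A policy $\pi$ earns at most $V_\xi\mathbb E_\xi^\pi\gamma^\tau$. The optimum is at least $V_\xi\mathbb E_\xi^{\pi'}\gamma^\tau$ for every $\pi'$. Since $1-y_0\gtrsim1$,

$$\xi\big(J_\xi[\pi']-J_\xi[\pi]\big)\le\frac{C}{\Delta H}\,\mathrm{loss}_\xi(\pi).\tag{7}$$

We need three facts about $J$.

- Every $\pi$ has $J_+[\pi]\le J_-[\pi]$, because each transition probability between states outside $G_+$ is nonincreasing in $\beta$.
- Let $\pi_1$ play own actions. At least half the states are in the bulk, so
$$J_+[\pi_1]\ge\frac12\cdot\frac{\gamma\lambda}{1-\gamma(1-2\lambda)}\cdot\frac1{1-\gamma(1-\beta)}\gtrsim H.$$
- Let $\pi_2$ never play an own action. Then $z_t=\Pr(s_t\in G_-,\,t<\tau)$ satisfies $z_{t+1}\le\ell z_t+\lambda$. Hence $J_-[\pi_2]\le(1+\lambda H)/(1-\ell)\lesssim1$.

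Add (7) for $(\xi,\pi')=(+1,\pi_1)$ and for $(-1,\pi_2)$. Since $H$ is sufficiently large, every $\pi$ satisfies

$$\mathrm{loss}_+(\pi)+\mathrm{loss}_-(\pi)\gtrsim\Delta H^2\asymp\min(\alpha H^2,H).\qquad\square$$

### 6.3 The funnel

From now on, $\omega<\omega_k$. The agent can no longer stay in a small set, but it can still steer toward one. Fix a maximizing triple $(u,d,q)$ at $\theta_*$, and put $\lambda=q/\kappa<1$.

For $z>0$, let $D_z(i,j)$ be the probability that $\lceil zU\rceil=j$, where $U$ is uniform on $(i-1,i]$ and $i,j$ are positive integers. A change of variables gives $D_z^\top=z^{-1}D_{1/z}$. The row sums of $D_z$ are $1$ and its column sums are $1/z$, so $\|D_z\|\le z^{-1/2}$.

A state $(i,a)$ has *level* $i$ and *type* $a$, and its own action is $a$. Define $M_a$ in blocks indexed by type:

$$M_a^{aa}=uD_{u/d}+dD_{d/u},\qquad M_a^{aa'}=\lambda D_\lambda,\qquad M_a^{a'a}=D_{1/\lambda}\qquad(a'\ne a).$$

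The other blocks are zero. This matrix is symmetric and stochastic. If $v$ has Euclidean norm $v_1$ on type $a$ and $v_2$ on the remaining types, then (2) gives

$$|v^\top M_av|\le2\sqrt{ud}\,v_1^2+2\sqrt q\,v_1v_2\le(2\sqrt{ud}+q/\omega)v_1^2+\omega v_2^2\le\omega|v|_2^2.$$

Restrict $M_a$ to the $kN$ states of level at most $N$, which form the *funnel*. Pad it with zeros on $n-kN\ge0$ bulk states. For a parameter $\zeta\le1$, let $P_a$ be the completion of $\zeta M_a$.

Write $g=(1,1)$, and let $Z(S)=\sum_t\gamma^t\Pr(s_t\in S)$.

**Lemma 6.2.** *Let $N$ be sufficiently large, $H\ge\frac12\log N$, and $1-1/\log N\le\zeta\le1$. Suppose the agent plays own actions at all funnel states other than $g$, and follows any rule elsewhere. From any start,*

$$Z(g)\gtrsim HN^{1-\theta_*}/n.$$

*Proof.* Before restriction and scaling, an own action takes level $i$ to $i'=\lceil\Lambda U\rceil$. Here $\Lambda$ equals $u/d$, $d/u$ or $\lambda$, with probabilities $u$, $d$ and $q$. Thus $\mathbb E\Lambda^{-t}=\phi(t)$, which is now defined for all real $t$.

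The function $\phi$ is convex, with $\phi(0)=\phi(\theta_*)=1$ and $\phi(1/2)<1$. Therefore $\mathbb E\log\Lambda=-\phi'(0)>0$ and $\phi'(\theta_*)>0$.

Put $\bar\gamma=\gamma\zeta$, and let $\vartheta\ge\theta_*$ solve $\bar\gamma\phi(\vartheta)=1$. Convexity gives $\vartheta-\theta_*\lesssim1/\log N$, so $N^{-\vartheta}\asymp N^{-\theta_*}$. It also gives $\bar\gamma\phi(\vartheta+1/2)\ge1+c$.

We have $\Lambda(i-1)\le i'\le\Lambda i+1$. Hence, for $t>0$,

$$\mathbb E(i')^{-t}\ge\phi(t)i^{-t}-t\phi(t+1)i^{-t-1}.$$

Let $f(i)=i^{-\vartheta}+i^{-\vartheta-1/2}$. There is a constant $i_0\ge1$ such that, for all $i>i_0$,

$$\bar\gamma\,\mathbb Ef(i')\ge f(i)+ci^{-\vartheta-1/2}-Ci^{-\vartheta-1}\ge f(i),\qquad \mathbb E\log i'\ge\log i+c.\tag{8}$$

Define

$$w(i)=f(i)-f(N)+c_1N^{-\vartheta}\log(i/N).$$

If the constant $c_1>0$ is small enough, then $w'(i)\le-c_1N^{-\vartheta}/i$ on $[1,(1+\max\Lambda)N]$. So $w\le0$ at levels above $N$ that are reachable in one step, and

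$$c_1N^{-\vartheta}\log(N/i)\le w(i)\le2\qquad(1\le i\le N).$$

Let $W$ equal $w(i)$ at funnel states of level $i$, and zero on the bulk. We bound its drift in three cases.

- At level $i>i_0$, the own action satisfies $\gamma P_aW\ge\bar\gamma\,\mathbb Ew(i')\ge W+cN^{-\vartheta}$. This uses (8) and the fact that the last two terms of $w(i)$ are nonpositive.
- At a bulk state, any action $a$ gives $P_aW\ge n^{-1}\sum_tb_a(t)W(t)$, where $b_a$ is its deficit. Consider the states of type other than $a$ with $\lambda N+1\le i\le(1+\lambda)N/2$. There are $\gtrsim N$ of them, and each has deficit one and $W\gtrsim N^{-\vartheta}$. So $\gamma P_aW\gtrsim N^{1-\vartheta}/n$.
- On the set $T$ of states with level at most $i_0$, we have $\gamma P_aW-W\ge-2$.

In all cases, the chosen action satisfies $\gamma P_aW-W\ge cN^{1-\vartheta}/n-C\mathbf1_T$. The expected discounted sum of the left side along the trajectory is $-\mathbb EW(s_0)\le0$. Hence $Z(T)\gtrsim HN^{1-\theta_*}/n$.

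Finally, a move with $\Lambda=\lambda$ lowers any level $i\ge2$ with probability at least $c$. At level one, it keeps the level and moves to a uniformly random other type. So from anywhere in $T$, the agent reaches $g$ within $i_0$ steps with probability $\gtrsim1$. This gives $Z(g)\gtrsim Z(T)$. □

**Theorem 6.3.** *If $\omega<\omega_k$, $\sigma$ is sufficiently small and $H\ge\log(1/\sigma)$, then*

$$2\mathsf D\ge\mathsf L\gtrsim\alpha H\sigma^{\theta_*}.$$

*Proof.* Take $N=\lceil1/\sigma\rceil$, $\zeta=1$ and no bulk. Put $\beta=\alpha\min(u,d)$. Then $\beta\le P_1(g,g)$ by construction, and $\beta\le\omega$ by (2).

Cover $P_1$ by the matrix whose only nonzero entry is $\xi\beta$, at position $(g,g)$. Cover the other actions by zero. The learned model has $\xi=0$, and the true model has $\xi=\pm1$. Start uniformly, and give reward $y$ at $(g,y)$ and zero elsewhere. Both instances are $\sigma$-sparse.

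Fix a policy. Let $\chi_y$ be its probability of playing action $1$ at $(g,y)$, and let $z_y$ be its expected discounted number of visits there. Subtracting the two occupancy equations gives

$$\eta[\pi]=z_+-z_-=\gamma\xi\beta(\chi_+z_+-\chi_-z_-).$$

Equivalently, $z_+(1-\gamma\xi\beta\chi_+)=z_-(1-\gamma\xi\beta\chi_-)$. So $\eta[\pi]>0$ requires $\xi(\chi_+-\chi_-)>0$. Every policy therefore has value at most zero in one of the two true models.

In model $\xi$, consider the policy with $\chi_\xi=1$ and $\chi_{-\xi}=0$ that plays own actions elsewhere. The same equation gives $z_{-\xi}\le2z_\xi$, and its value is

$$\gamma\beta z_\xi\ge\gamma\beta(z_++z_-)/3\gtrsim\alpha HN^{-\theta_*},$$

by Lemma 6.2 applied to the first coordinate. □

### 6.4 Two funnels that never meet

When $\omega>1/\sqrt k$, a policy can keep two large sets of states apart forever, although every action mixes them.

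**Theorem 6.4.** *If $1/\sqrt k<\omega<\omega_k$, $\sigma$ is sufficiently small and $H\ge\log(1/\sigma)$, then*

$$\mathsf D\gtrsim\min(\alpha H^2,H)\,\frac{\sigma^{\theta_*}}{\log^2(1/\sigma)}.$$

*Proof.* Take $N=\lceil1/\sigma\rceil$, $\zeta=1-1/\log N$, and $m=kN\lceil4\omega^{-2}\log^2N\rceil$ bulk states. Divide the bulk equally among the $k$ types, so that every state has an own action.

Let $\Sigma_a$ be the $k\times k$ matrix with entries $1$ in row $a$ and column $a$, and $-1/\kappa$ elsewhere. On the span of the $a$th basis vector and the normalized sum of the others, it acts as

$$\begin{pmatrix}1&\sqrt\kappa\\ \sqrt\kappa&-1\end{pmatrix}.$$

It vanishes on the orthogonal complement, so $\|\Sigma_a\|=\sqrt k$. With $b_a$ the deficit of $\zeta M_a$, define

$$O_a(s,t)=\zeta M_a(s,t)+\frac{b_a(s)b_a(t)}{|b_a|_1}\,\Sigma_a(\mathrm{type}(s),\mathrm{type}(t)).$$

Then $|O_a|\le P_a$ entrywise, and $O_a$ agrees with $P_a$ on rows of type $a$.

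We check the norm of $O_a$. The first summand is supported on the funnel and has norm at most $\zeta\omega$. Since $|b_a|_1\ge m$, the bulk block of the second summand has norm at most $1/\sqrt k$. The rest of that summand has at most $4kNm$ entries, each of size at most $1/m$. Bounding this remainder by its Frobenius norm gives

$$\|O_a\|\le\max(\zeta\omega,1/\sqrt k)+2\sqrt{kN/m}\le\omega$$

for sufficiently large $N$.

Let the true model cover $P_a$ by $O_a$, and let the learned model cover it by $(1-\alpha)O_a$. Start uniformly on the states with $y=+1$. Give reward $y$ at $(g,y)$ and zero elsewhere. This instance is $\sigma$-sparse.

Let $\pi$ always play own actions. In the true model, $y$ never changes. In the learned model, it flips with probability $\alpha/2$ at each step, independently of the first coordinate $s_t$. Therefore

$$\begin{aligned}
\eta[\pi]-\hat\eta[\pi]&=\sum_t\gamma^t\big(1-(1-\alpha)^t\big)\Pr(s_t=g)\\
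&\gtrsim\min(\alpha H,1)\sum_{t\ge\lceil H\rceil}\gamma^t\Pr(s_t=g).
\end{aligned}$$

Apply Lemma 6.2 from time $\lceil H\rceil$, using $\gamma^{\lceil H\rceil}\ge1/8$ and $n\asymp N\log^2N$. □

Part 3 of Theorem 5.1 also fails at $\omega=1/\sqrt k$ itself. Use the same construction with no funnel, $k$ bulk states, and reward $y$ everywhere. Then $\|O_a\|=1/\sqrt k$, and the discrepancy is $\gtrsim\min(\alpha H^2,H)$.

## 7 Conclusion

Corollary 5.4.1 and Theorems 6.1, 6.3 and 6.4 establish the table in the introduction, under the conditions stated there. For symmetric expanding actions with $\omega<\omega_k$, sparsity reduces the worst-case planning loss by a power $\sigma^{\theta_*}$ with $\theta_*>1/2$. This is more than an $L_2$ bound on the reward detects. At $\omega_k$, the long-horizon exponent drops abruptly to zero.

## 8 Outlook

In Theorems 6.1 and 6.3, the two candidate true models have the same total variation distance from the learned model at every state-action pair. These lower bounds therefore persist when the planner is told those distances exactly. In particular, they apply to the pessimistic methods of [YTY+20] and [KRNJ20] with perfect uncertainty estimates.

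The middle row of the table carries a different lesson. A model can misjudge some policies badly and still be good for planning. Optimal value functions satisfy a Bellman inequality for every action, so they benefit from the expansion of actions that the policy never takes.

## 9 Future Work and Questions

1. What are the exact powers of $\log(1/\sigma)$ below $\omega_k$? We have not optimized them.
2. At $\omega=1/\sqrt k$, our bounds determine the planning loss up to logarithms. What is the worst discrepancy for sparse rewards at that point?
3. What are the rates at shorter horizons, especially for $\omega\ge\omega_k$ and $H<1/\sigma$, where the agent may not have time to find a trap?
4. How do the constants behave as $\omega$ approaches either threshold?

## References

[ABK+96] Yossi Azar, Andrei Broder, Anna Karlin, Nathan Linial, and Steven Phillips. Biased random walks. *Combinatorica*, 16, 1996.

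[BL06] Yonatan Bilu and Nathan Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[BT09] Peter Bartlett and Ambuj Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *Uncertainty in Artificial Intelligence*, 2009.

[HSS22] John Haslegrave, Thomas Sauerwald, and John Sylvester. Time dependent biased random walks. *ACM Transactions on Algorithms*, 2022. arXiv:2006.02475.

[JOA10] Thomas Jaksch, Ronald Ortner, and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

[KRNJ20] Rahul Kidambi, Aravind Rajeswaran, Praneeth Netrapalli, and Thorsten Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

[KS02] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

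[LP24] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[PPS12] Yuval Peres, Serguei Popov, and Perla Sousi. Self-interacting random walks. arXiv:1203.3459, 2012.

[Wan20] Franklyn H. Wang. Sparser rewards may lead to improved reinforcement learning. Manuscript, 2020.

[YTY+20] Tianhe Yu, Garrett Thomas, Lantao Yu, Stefano Ermon, James Zou, Sergey Levine, Chelsea Finn, and Tengyu Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.
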